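# Stein Neural Sampler with a Polynomial-Size Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher neural sampler trains a generator from an un-normalized density by playing against a discriminator. Its justification assumes a discriminator of unlimited capacity. We study what the loss certifies when the discriminator is optimal only among deep tanh networks of polynomial size. Let the target be smooth and log-concave, with covariance $\Sigma$ and a score computable by small circuits. We prove that a loss $F$ prevents every efficient Lipschitz test from distinguishing the generated samples from the target with advantage above $C\sqrt{\|\Sigma\|F}+\varepsilon$. The constant is universal, and the generator needs only a second moment bound. If log-concavity is weakened to a Poincaré inequality, we prove a similar bound with an extra factor $\tilde O(d)$ under the root, for generators that avoid regions of density below $e^{-O(d)}$. This factor is necessary, up to logarithms, for discriminators that access the target through queries.

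## 1 Introduction

Sampling from a density $q$ known up to a constant is a basic task in Bayesian computation. Hu et al. (2018) proposed to train a neural generator for this task by minimizing a Stein discrepancy. In their Fisher neural sampler (Fisher-NS), a second network searches for violations of Stein's identity. An optimal discriminator of infinite capacity reports the Fisher divergence from the generated distribution $p$ to $q$. When $q$ has Poincaré constant $C_P(q)$, this divergence controls total variation without any dependence on the dimension (Guillin et al., 2009):

$$\mathrm{TV}(p,q)\le\sqrt{C_P(q)\,F(p\|q)}.\tag{1}$$

Hu et al. single out their assumption on the discriminator as difficult to remove. The optimal discriminator contains the score of $p$, which may not exist and can be cryptographically hard to estimate (Song, 2024). A finite discriminator gives only a lower bound on $F(p\|q)$, so (1) says nothing about a small observed loss.

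We ask what remains of (1) at polynomial size. Closeness in total variation is out of reach, because a larger generator can memorize samples (Arora et al., 2017). The natural goal is the one an ideal polynomial-size GAN discriminator would certify from true samples: no efficient test tells $p$ from $q$. For smooth targets with efficiently computable scores, our contributions are the following.

- **Log-concave targets lose only a constant.** Inequality (1) holds up to a universal factor and an additive $\varepsilon$ when both sides are restricted to polynomial size (Theorem 1).
- **Poincaré targets lose at most a factor $\tilde O(d)$ in the loss**, provided that $p$ avoids regions of density below $e^{-O(d)}$ (Theorem 2).
- **That factor is necessary in the query model.** There are a target with $C_P(q)=O(1)$ and a distribution $p$ that differ visibly in the single statistic $|x|$. Yet every discriminator with $Q$ bits and $Q$ queries reports a loss of $O(\log^4Q/d)$, for any prescribed $d\le Q\le\exp(d^{1/5})$ (Theorem 3).

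Thus the Poincaré constant governs an unlimited discriminator, but it does not suffice to give an efficient one the same guarantee.

Section 2 fixes the setting. Sections 3 and 4 state the results, and Section 5 discusses earlier work. Proofs are in the supplementary material.

## 2 Background

**The Fisher-NS objective.** Write $q=e^{-V}$ on $\mathbb R^d$. For a vector field $f$, define

$$\mathcal A_qf=\nabla\!\cdot f-\langle\nabla V,f\rangle,\qquad J_qf=2\mathcal A_qf-|f|^2 .$$

Up to scaling, $\mathbb E_pJ_qf$ is the penalized objective of Hu et al. For smooth $p$, its supremum over $f$ is $F(p\|q)=\mathbb E_p|\nabla\log(p/q)|^2$. The map $f\mapsto J_qf(x)$ is concave. We write $Lg=\mathcal A_q\nabla g$, and $P_t=e^{tL}$ for the Langevin semigroup.

**Poincaré inequalities.** The constant $C_P(q)$ is the least one for which $\mathrm{Var}_q\,g\le C_P(q)\mathbb E_q|\nabla g|^2$ holds for all $g$. It is at least $\|\mathrm{Cov}\,q\|$, where $\|\cdot\|$ is the operator norm. We use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). It gives a universal $K\ge1$ such that every log-concave $\mu$ satisfies

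$$C_P(\mu)\le K\|\mathrm{Cov}\,\mu\|.\tag{2}$$

**Capacity of the discriminator.** Let $\mathcal N_S$ consist of the feedforward tanh networks $f:\mathbb R^d\to\mathbb R^d$ with at most $S$ weights, each of magnitude at most $S$, such that $|f|\le S$ and $\mathrm{Lip}(f)\le S$. Depth is unrestricted, skip connections are allowed, and the output is affine. The loss at capacity $S$ is

$$F_S(p\|q)=\sup_{f\in\mathcal N_S}\mathbb E_pJ_qf\ \ge 0.$$

It is defined even when $p$ has no density.

**Efficient tests.** Fix a sufficiently large constant $c_0$. A function is *$s$-computable* if, for every $b$, a Boolean circuit of size $(sb)^{c_0}$ evaluates it within $2^{-b}$ on inputs with $b$-bit coordinates. Tanh networks with $s$ weights bounded by $s$ are examples. Put

$$D_s(p,q)=\sup\{|\mathbb E_p\varphi-\mathbb E_q\varphi|:\ \varphi:\mathbb R^d\to[0,1]\text{ is $s$-Lipschitz and $s$-computable}\}.$$

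**Assumption 1.** We have $s\ge\max(d,2)$ and $V\in C^3$, and $\nabla V$ is $s$-computable. The quantities $|\nabla V(0)|$, $\sup\|\nabla^2V\|$, $\sup\|\nabla^3V\|$, $\mathbb E_q|x|^2$ and $\mathbb E_p|x|^2$ are at most $s$.

Logistic regression with a Gaussian prior is covered, with $s$ polynomial in the size and scale of the data and prior. Throughout, $\varepsilon\in(0,1/2)$. The letters $C,c$ denote universal positive constants. The symbol $\mathrm{poly}$ denotes a fixed polynomial, in $s/\varepsilon$ unless another argument is shown.

## 3 Log-concave targets

### 3.1 Methodology

We never approximate the score of $p$. Instead, we turn a test into a discriminator by proving a pointwise inequality that does not involve $p$.

Call a function *efficient* if, for every $\delta\in(0,1)$, a randomized circuit of size $\mathrm{poly}(s/\varepsilon\delta)$ evaluates it within $\delta$, with probability at least $1-\delta$, on $|x|\le1/\delta$. The circuit reads $x$ rounded to a grid of mesh $1/\mathrm{poly}(s/\varepsilon\delta)$. Constants may be hard-wired.

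**Lemma 1.** *Suppose Assumption 1 holds. Let $f$ be an efficient $C^1$ vector field with bounded derivative and $|f|\le\mathrm{poly}$. Let $h$ be $\mathrm{poly}$-Lipschitz, and suppose $J_qf\ge h$ everywhere. Then, for every $\varepsilon'\in(0,1)$,*

$$\mathbb E_ph\le F_S(p\|q)+\varepsilon'\qquad\text{with }S=\mathrm{poly}(s/\varepsilon\varepsilon').$$

We call such an $f$ a *certificate* for $h$.

### 3.2 Dimension-free error bound

**Theorem 1.** *Suppose Assumption 1 holds and $q$ is log-concave with covariance $\Sigma$. Then, for some $S=\mathrm{poly}(s/\varepsilon)$,*

$$D_s(p,q)\le C\sqrt{\|\Sigma\|\,F_S(p\|q)}+\varepsilon .$$

*Dimension and smoothness affect only $S$. In particular, $\|\Sigma\|$ may be replaced by $C_P(q)$.*

The proof uses three certificates.

1. A Feynman–Kac semigroup, run for logarithmic time, handles the test outside a set of polynomially small $q$-measure.
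2. Stochastic localization replaces $q$ by a random strongly log-concave measure. Its curvature is only of order $1/\log(d/\varepsilon)$, but the smallness of the exceptional set pays for this logarithm.
3. A last certificate shows that localization behaves under $p$ as it does under $q$. A direct estimate loses a constant at every dyadic time scale. An integration by parts in time removes this loss.

**Remark.** The bound is optimal up to $C$. Let $q=N(0,\Sigma)$, and let $p$ be a small translate along the top eigenvector. A single neuron then has advantage of order $\sqrt{\|\Sigma\|F(p\|q)}$, and $F_S\le F$.

**Remark.** A polynomial mini-batch suffices. Every $f\in\mathcal N_S$ satisfies $\mathrm{Var}_p(J_qf)\le\mathrm{poly}(sS)$. Apply Chebyshev's inequality to one nearly optimal $f$. With probability $1-\delta$, the maximal empirical loss on $\mathrm{poly}(s/\varepsilon)/\delta$ fresh samples is at least $F_S-\varepsilon^2/s$. It can therefore replace $F_S$ in Theorem 1, at the cost of an additional $C\varepsilon$.

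## 4 Beyond log-concavity

### 4.1 Upper bound

Let $pP_T$ be the law at time $T$ of the Langevin diffusion started from $p$.

**Theorem 2.** *Suppose Assumption 1 holds. For some $S=\mathrm{poly}(s/\varepsilon)$, the following hold.*

*(a) For $1/s\le T\le(s/\varepsilon)^4$, we have $D_s(p,pP_T)\le\sqrt{TF_S(p\|q)/8}+\varepsilon$.*

*(b) If $C_P(q)\le s$ and $p\{q\ge e^{-H}\}\ge1-\varepsilon$ for some $H\in[0,s]$, then*

$$D_s(p,q)\le\sqrt{C_P(q)\big(H+d\log(s/\varepsilon)\big)F_S(p\|q)}+3\varepsilon .$$

Part (a) also applies to multimodal targets. It says that efficient tests cannot see Langevin dynamics change the output until a time of order $1/F_S$.

### 4.2 Lower bound

Fix a programming language with real arithmetic and elementary functions. A *$Q$-discriminator* is a program of at most $Q$ bits. On input $x$, it makes at most $Q$ queries for the value and gradient of the un-normalized log-density. It returns $f(x)$, where $f$ is $C^1$ and $|f|\le Q$. Its running time is unrestricted, and the program may be chosen after $p$ and $q$.

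**Theorem 3.** *Let $d$ be even and sufficiently large, and let $d\le Q\le\exp(d^{1/5})$. There exist $p$ and $q$ with the following properties.*

*(i) Assumption 1 holds with $s=d^C$, except that $\nabla V$ is supplied by an oracle. Moreover, $C_P(q)\le C$, and $q\ge e^{-Cd}$ on the support of $p$.*

*(ii) $D_s(p,q)\ge1-e^{-d}$, as witnessed by a function of $|x|$.*

*(iii) Every $Q$-discriminator satisfies $\mathbb E_pJ_qf\le C\log^4Q/d$.*

By (1), an unlimited discriminator reports a loss of at least $c$ on this pair.

**Remark.** The proof of Theorem 2 uses $\nabla V$ only through evaluations, so it also holds for $\mathrm{poly}$-discriminators in this model. The gating step of Lemma 1 is then a smooth cutoff near the boundaries of the grid cells. Taking $Q$ polynomial in $d$, Theorem 3 shows that the factor $H+d\log(s/\varepsilon)$ is optimal in this model up to powers of $\log d$.

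## 5 Related work

Neural Stein discriminators appear in Ranganath et al. (2016), Hu et al. (2018) and Grathwohl et al. (2020). Repasky et al. (2023) analyze their training in the lazy regime. Stein factor bounds (Gorham and Mackey, 2015; Gorham et al., 2019) and isoperimetric analyses of score matching (Koehler et al., 2023) concern ideal function classes or statistical error. We know of no earlier dimension-free guarantee for polynomial-size Stein discriminators against arbitrary generators.

Indistinguishability is a standard goal for GANs (Arora et al., 2017), and it can hold without statistical closeness (Chen et al., 2022). Our upper bounds resemble the theorem of Yao (1982), in that one family of tests is shown to control all efficient tests. Daskalakis and Golowich (2024) solve a related discrete problem, using random walks to orient an exponentially large graph locally.

Several tools are borrowed. Solving Stein's equation through a semigroup is due to Barbour (1990), and logarithmic certificates go back to Donsker and Varadhan (1975). Lemma S3 is the argument of Bakry and Émery (1985) written as a certificate. Stochastic localization is due to Eldan (2013), and Lemma S2 follows the trace method of Lee and Vempala (2017) and Chen (2021). The decorated trees and the halving induction in Lemma S5 come from Hastings (2021) and Gilyén and Vazirani (2020), who used them for quantum separations. Our version makes the tree symmetric under re-rooting, which bounds the Stein loss. The final moment argument is in the style of Impagliazzo and Kabanets (2010).

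## 6 Conclusion

For smooth log-concave targets with computable scores, a polynomial-size Stein discriminator gives the same protection against efficient tests, up to a constant, as an unlimited one. Under a Poincaré inequality alone, the worst-case loss in the query model is a factor $\tilde\Theta(d)$.

These results concern capacity. They assume maximization over a class of deep networks, and they do not show that gradient training finds the maximum. Whether the lower bound holds for a score given by an explicit small circuit remains open.

# Supplementary Materials

## S.1 Efficient functions and proof of Lemma 1

We establish efficiency by three standard operations. Each certificate nests them a bounded number of times, so its cost stays polynomial.

**Simulation.** Itô's formula gives $\int_0^T\mathbb E|\nabla V(X_t)|^2dt\le V(x)-\inf V+sdT$ for the Langevin diffusion started at $x$. Under Assumption 1, this is polynomial when $|x|$ and $T$ are. By Girsanov's theorem, the Euler scheme with step $\Delta$ has KL error $\mathrm{poly}\cdot\Delta$. Polynomially many bits suffice to run it. If $\nabla^2V\succeq I/\mathrm{poly}$, the scheme also samples from $q$.

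**Averaging.** Monte Carlo evaluates expectations and time integrals of efficient quantities with polynomial second moments.

**Differentiation.** For $0<t\le1/s$, the Bismut–Elworthy–Li formulas (Elworthy and Li, 1994) give

$$|\nabla P_tg|\le C\min\{t^{-1/2}\|g\|_\infty,\mathrm{Lip}(g)\},\qquad\|\nabla^2P_tg\|\le\mathrm{poly}\cdot t^{-1/2}\mathrm{Lip}(g).$$

The semigroup property gives polynomial bounds at later times. Duhamel's formula extends them to polynomially bounded Feynman–Kac solutions with Lipschitz potential. Gradients can therefore be computed by finite differences.

If $\nabla^2V\succeq\alpha I$, then also $|\nabla P_tg|\le e^{-\alpha t}P_t|\nabla g|$. For $\alpha\ge1/\mathrm{poly}$, time integrals of gradients can thus be truncated at polynomial time. Synchronous coupling gives polynomial continuity in the parameters of the drift.

**Proof of Lemma 1.** Let $R=\mathrm{poly}$ bound $|f|$ and $\mathrm{Lip}(h)$, and let $Z\sim N(0,I)$. For a bounded Lipschitz $C^1$ field $g$, Gaussian integration by parts gives

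$$\mathbb E_ZJ_q[g(\cdot+\rho Z)](x)=\mathbb E_Z\Big[2\big\langle Z/\rho-\nabla V(x),\,g(x+\rho Z)\big\rangle-|g(x+\rho Z)|^2\Big].\tag{3}$$

For $g=f$, the left side is at least $h(x)-(1+2s)R\rho\sqrt d$. Choose $\rho$ so that this error is $\varepsilon'/4$.

The right side of (3) contains no derivative of $g$. Let $X\sim p$. Suppose $|g|\le CR\sqrt d$, and $|g-f|\le C\delta$ at $X+\rho Z$ except with probability $C\delta$. By Cauchy–Schwarz, replacing $f$ by $g$ changes the $p$-average of (3) by at most $\varepsilon'/4$, for a suitable inverse polynomial $\delta$. If $g$ is also polynomially Lipschitz, some polynomially bounded value of $Z$ then gives $\mathbb E_pJ_q[g(\cdot+\rho Z)]\ge\mathbb E_ph-\varepsilon'$. It remains to construct $g$ as a network.

Take the circuit for $f$, clip its output coordinates to $[-R,R]$, and fix its coins so that it succeeds at $X+\rho Z$ with probability $1-C\delta$. Write it using NAND gates, and let $\varsigma(t)=(1+\tanh t)/2$.

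For each of the polynomially many cell boundaries $u$ in $[-1/\delta,1/\delta]$, create the units $\varsigma(W(x_i-u))$. They encode the rounded input in unary. Replace each gate by $\varsigma(W(3/2-a-b))$, where $a,b$ are its inputs. Set

$$v(x)=\sum_{i,u}\big[\varsigma(W(x_i-u+2\eta))-\varsigma(W(x_i-u-2\eta))\big]\ge0 .$$

Replace each output bit $o$ by $\varsigma(W'(o-1/2-2v))$, and combine the bits linearly. This keeps $|g|\le CR\sqrt d$.

Choose an inverse polynomial $\eta$ such that, with probability $1-\delta$, every coordinate of $X+\rho Z$ is at least $3\eta$ from every boundary. For large polynomial $W,W'$, the network is accurate on that event.

Where all coordinates are at least $\eta$ from the boundaries, the gates are saturated and have partial derivatives at most $1/2$. The gradient of $g$ is then polynomial. Elsewhere, $v\ge1/2$. The gradient of $o$ is at most $\exp(\mathrm{poly})$ there, but the last unit contributes a factor at most $2W'e^{-W'}$. A sufficiently large polynomial $W'$ makes $g$ polynomially Lipschitz everywhere. ∎

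## S.2 Proof of Theorem 1

**Normalization.** Put $\alpha=\varepsilon/s$ and $q'\propto qe^{-\alpha|x|^2/2}$. Then $\mathrm{TV}(q,q')\le\varepsilon$, and the covariance of $q'$ satisfies $\Sigma'\preceq2\Sigma$. Since $J_q(f/2)\ge\frac12J_{q'}f-\alpha^2|x|^2$,

$$F_S(p\|q')\le2F_S(p\|q)+2\alpha^2s .$$

Now make $q'$ isotropic by the substitution $y=\Sigma'^{-1/2}(x-\mathbb E_{q'}x)$. The Cramér–Rao inequality gives $\Sigma'\succeq I/(2s)$, so this map and its inverse are polynomially bounded. A network $g(y)$ gives the network $\Sigma'^{1/2}g(y)/\|\Sigma'\|$ in $x$, whose payoff is at least that of $g$ divided by $\|\Sigma'\|$.

After enlarging $s$ polynomially, it therefore suffices to prove $D_s\le C\sqrt{F_S}+C\varepsilon$ when $q$ is isotropic and $\nabla^2V\succeq I/s$.

Write $F=F_S+\varepsilon^2$, with $S$ large enough for the three certificates below. Their size bounds do not depend on the value of $F$. Each certificate gives $\mathbb E_ph\le F$. We may assume $F\le1$. Set

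$$\ell=\lceil10\log(2d/\varepsilon)\rceil,\qquad t_0=1/(16K\ell),\qquad\delta=\varepsilon e^{-\ell}.$$

**Lemma S1.** *For each test $\varphi$, there is an efficient $\mathrm{poly}$-Lipschitz $\chi:\mathbb R^d\to[0,1]$ with $\mathbb E_q\chi\le\delta$ and*

$$\mathbb E_p\varphi-\mathbb E_q\varphi\le C\sqrt F+\mathbb E_p\chi.$$

*Proof.* Let $\bar\varphi=\varphi-\mathbb E_q\varphi$, $\lambda=\sqrt F/(8K)$ and $\mathcal H=L+\lambda\bar\varphi$. For a unit vector $g=a+g_0$ in $L^2(q)$, with $a$ constant and $\mathbb E_qg_0=0$, inequality (2) gives

$$\langle g,\mathcal Hg\rangle\le-\tfrac7{8K}\|g_0\|^2+\lambda|a|\|g_0\|\le K\lambda^2 .$$

Also $\langle1,\mathcal H1\rangle=0$. By the min–max principle, $\mathcal H$ has one eigenvalue $\Lambda\in[0,K\lambda^2]$, and its remaining spectrum is at most $-7/(8K)$.

Put $\psi_t=e^{t\mathcal H}1$ and $\Phi_t=\log\psi_t$. The Feynman–Kac formula gives $e^{-\lambda t}\le\psi_t\le e^{\lambda t}$ and $\psi_{2T}\le e^{\lambda T}\psi_T$. The spectral theorem gives $\|e^{-\Lambda T}\psi_{2T}-\psi_T\|_2\le e^{-7T/(8K)}$. Thus $r=e^{-\Lambda T}\psi_{2T}/\psi_T$ satisfies $\|r-1\|_2\le e^{-3T/(4K)}$. Define

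$$\chi=\Big(\frac{\Phi_{2T}-\Phi_T}{\lambda T}-K\lambda\Big)_+\le\min\Big\{1,\frac{|r-1|}{\lambda T}\Big\}.$$

Since $\lambda\ge\varepsilon/(8K)$, taking $T=C\log(1/\varepsilon\delta)$ gives $\mathbb E_q\chi\le\delta$. The weights $e^{2\lambda T}$ are polynomial, so $\Phi_t$ and its gradient are efficient on $[T,2T]$.

Finally, $\partial_t\Phi=L\Phi+|\nabla\Phi|^2+\lambda\bar\varphi$, so $J_q(-2\nabla\Phi_t)=4\lambda\bar\varphi-4\partial_t\Phi_t$. By concavity, $f=-\frac2T\int_T^{2T}\nabla\Phi_t\,dt$ is a certificate for $4\lambda(\bar\varphi-K\lambda-\chi)$. Hence $\mathbb E_p\bar\varphi\le F/(4\lambda)+K\lambda+\mathbb E_p\chi$. ∎

**Stochastic localization.** Let $\mathbb P^x$ be the law of $\theta_t=tx+B_t$ on $[0,t_0]$, where $B$ is Brownian motion. Let $\mathbb P^q$ and $\mathbb P^p$ be its mixtures over $x$. These laws are mutually equivalent. Define

$$\mu_{t,\theta}(y)\propto q(y)e^{\langle\theta,y\rangle-t|y|^2/2},$$

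with mean $a(t,\theta)$ and covariance $A(t,\theta)$. Write $\mu_t,a_t,A_t$ for their values at $\theta_t$, and put $m_t=\max_{u\le t}\|A_u\|$.

The Brascamp–Lieb inequality gives $\|A\|\le(t+1/s)^{-1}$. Also $\nabla_\theta a=A$. Under $\mathbb P^q$, the process $W_t=\theta_t-\int_0^ta_u\,du$ is a Brownian motion generating the filtration of $\theta$. The standard localization equations are

$$da_t=A_t\,dW_t,\qquad dA_t=\sum_lH_l\,dW_{t,l}-A_t^2\,dt,$$

where $(H_l)_{ij}$ are the third central moments of $\mu_t$.

The density of $\theta_{[0,t]}$ under $\mathbb P^x$, relative to Wiener measure, is $e^{\langle x,\theta_t\rangle-t|x|^2/2}$. Let $G(x,\theta_{[0,t]})$ be a bounded vector field with bounded $x$-derivative. Differentiating the density shows that

$$\mathcal A_q\big(\mathbb E^xG\big)=\mathbb E^x\big(\mathcal A_{\mu_t}G\big).\tag{4}$$

**Lemma S2.** $\mathbb P^q(m_{t_0}\ge2)\le\varepsilon$.

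*Proof.* Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_i$, and let $Y$ have the centered law $\mu_t$. By Cauchy–Schwarz and (2),

$$\|H_i\|_{\rm HS}^2=\mathrm{Cov}(Y_i,Y^\top H_iY)\le2\sqrt{K\lambda_i}\,\|A_t\|\,\|H_i\|_{\rm HS}.$$

Until $\|A_t\|$ reaches $2$, this gives $\|H_i\|_{\rm HS}^2\le16K\lambda_i$. By Itô's formula and the weighted AM–GM inequality, the drift of $\mathrm{tr}A_t^\ell$ is at most

$$\tfrac{\ell^2}2\sum_i\lambda_i^{\ell-2}\|H_i\|_{\rm HS}^2\le8K\ell^2(d+\mathrm{tr}A_t^\ell).$$

Grönwall's inequality for the stopped process gives $\mathbb P^q(m_{t_0}\ge2)\le2d\,e^{\ell/2}2^{-\ell}\le\varepsilon$. ∎

With $\chi$ from Lemma S1, define $w(\theta)=\ell^{-1}\log\mathbb E_{\mu_{t_0,\theta}}e^{\ell\chi}\in[0,1]$. Since $e^{\ell\chi}\le1+e^\ell\chi$ and $\mathbb E^q\mu_{t_0}=q$, we have $\mathbb E^qw(\theta_{t_0})\le e^\ell\delta=\varepsilon$.

**Lemma S3.** $\mathbb E_p\chi\le8KF+\mathbb E^pw(\theta_{t_0})$.

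*Proof.* Fix $\theta$. Let $\mu=\mu_{t_0,\theta}$ have Langevin generator $L_\mu$ and semigroup $Q_u$. Put $\Phi_u=\log Q_ue^{\ell\chi}$ and $U=\int_0^\infty(Q_u\Phi_u-\ell w(\theta))\,du$. We have

$$\partial_u(Q_u\Phi_u)=2L_\mu Q_u\Phi_u+Q_u|\nabla\Phi_u|^2 .$$

Strong log-concavity gives $Q_u|\nabla\Phi_u|^2\ge e^{2t_0u}|\nabla Q_u\Phi_u|^2$. Integrating in $u$ and using Cauchy–Schwarz,

$$\ell(w(\theta)-\chi)\ge2L_\mu U+2t_0|\nabla U|^2 .$$

Thus $G=-2t_0\nabla U$ satisfies $J_\mu G\ge2t_0\ell(\chi-w(\theta))$. Since $e^\ell$ is polynomial, $G$ is efficient and polynomially bounded. By (4) and Jensen's inequality, $\mathbb E^xG(x,\theta_{t_0})$ is a certificate for $(\chi(x)-\mathbb E^xw(\theta_{t_0}))/(8K)$. ∎

**Lemma S4.** $\mathbb E^pw(\theta_{t_0})\le C\sqrt F+2\varepsilon$.

*Proof.* Consider the path functional

$$\Psi=\max\big\{w(\theta_{t_0}),\ \min\{1,(m_{t_0}-2)_+\}\big\}.$$

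Then $\Psi\ge w(\theta_{t_0})$, and $\mathbb E^q\Psi\le2\varepsilon$ by Lemma S2.

*Step 1: a bounded martingale representation.* By Borell's lemma, a centered log-concave $Y$ with covariance $A$ satisfies $\mathbb E\exp(|\langle v,Y\rangle|/(C\|A\|^{1/2}))\le2$ for unit $v$. Derivatives of $A$ in $\theta$ are third central moments, so $\|A\|$ has local Lipschitz constant at most $C\|A\|^{3/2}$.

The vector $\ell\nabla w$ is the change in the mean caused by a reweighting with density at most $e^\ell$. The same exponential bound and Jensen's inequality give $|\nabla w|\le C\|A\|^{1/2}$.

View $\Psi$ as a function of $W$, with the supremum norm. Near a path with $m_{t_0}>3$, it is constant. Near a path with $m_{t_0}\le3$, all relevant covariances have norm at most $4$. Grönwall's inequality then gives $\|\theta-\theta'\|_\infty\le e^{4t_0}\|W-W'\|_\infty$. So $\Psi$ is locally, and hence globally, $C$-Lipschitz in $W$.

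The Clark–Ocone formula now gives

$$\Psi_t:=\mathbb E^q[\Psi\mid\theta_{[0,t]}]=\mathbb E^q\Psi+\int_0^t\langle\beta_u,dW_u\rangle,\qquad|\beta_u|\le C.$$

Let $\sigma$ be the first time that $\|A_t\|\ge3$. After $\sigma$ we have $\Psi_t=1$, so $\beta_t=0$. Thus $b_t=\int_0^t\beta_u\,du$ satisfies $|b_t|\le C\min(t,\sigma)$.

*Step 2: integration by parts.* Under $\mathbb P^x$, we have $dW_t=(x-a_t)dt+dB_t$. Hence $h(x):=\mathbb E^x\Psi-\mathbb E^q\Psi$ equals $\mathbb E^x\int_0^{t_0}\langle\beta_t,x-a_t\rangle dt$. Apply the product rule to $\langle b_t,x-a_t\rangle$ and use $da_t=A_tdW_t$. This gives

$$h(x)=\mathbb E^x\langle b_{t_0},x-a_{t_0}\rangle+\mathbb E^x\!\int_0^{t_0}\langle A_tb_t,x-a_t\rangle\,dt.\tag{5}$$

Let $Q_u$ be the Langevin semigroup of $\mu_t$, and define $\tau_t(x)v=\int_0^\infty\nabla Q_u\langle v,\cdot\rangle(x)\,du$. Then

$$\mathcal A_{\mu_t}(\tau_tv)=-\langle v,x-a_t\rangle,\qquad\|\tau_t\|\le(t+1/s)^{-1}.$$

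By (4) and (5), the field

$$f(x)=-\mathbb E^x\Big[\tau_{t_0}(x)b_{t_0}+\int_0^{t_0}\tau_t(x)A_tb_t\,dt\Big]$$

satisfies $\mathcal A_qf=h$. Its first term has norm at most $C$. The integrand has norm at most $C$ before $\sigma$, and at most $C\sigma/t^2$ afterwards. Therefore $|f|\le C$. Differentiating the density of $\mathbb P^x$ shows that $h$ is $1$-Lipschitz.

*Step 3: efficiency.* The functions $a,A,w,\tau$ are efficient by S.1. The martingale $\Psi_t$ is a function of $(t,\theta_t,m_t)$. It is evaluated by drawing a point from $\mu_t$ and simulating the rest of the path on a fine grid.

The vector $b_t$ is the quadratic covariation of this martingale with $\theta$. On a grid of mesh $\Delta$, approximate it by

$$\sum_{t_{i+1}\le t}(\Psi_{t_{i+1}}-\Psi_{t_i})(\theta_{t_{i+1}}-\theta_{t_i}).$$

Under $\mathbb P^x$, the martingale part of the error has $L^2$ norm at most $C\sqrt{d\Delta}$, because $\beta$ is bounded. The drift terms contribute at most $\mathrm{poly}\cdot(1+|x|)^2\sqrt\Delta$ in $L^1$. Thus $f$ is efficient.

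Finally, $\sqrt Ff$ is a certificate for $2\sqrt Fh-CF$. It follows that $\mathbb E_ph\le C\sqrt F$, and so $\mathbb E^pw(\theta_{t_0})\le\mathbb E^p\Psi\le C\sqrt F+2\varepsilon$. ∎

**Proof of Theorem 1.** Lemmas S1, S3 and S4 give $\mathbb E_p\varphi-\mathbb E_q\varphi\le C\sqrt F+2\varepsilon$. Apply the same argument to $1-\varphi$, undo the normalization, and rescale $\varepsilon$. ∎

## S.3 Proof of Theorem 2

**(a)** For a test $\varphi$ and $0<\lambda\le4$, let $\Phi_t=\log P_te^{\lambda\varphi}$. Then $J_q(-2\nabla\Phi_t)=-4\partial_t\Phi_t$. By concavity, $-\frac2T\int_0^T\nabla\Phi_t\,dt$ is a certificate for $4(\Phi_0-\Phi_T)/T$.

Hoeffding's lemma gives $\Phi_T\le\lambda P_T\varphi+\lambda^2/8$. With $F=F_S+\varepsilon^2/(1+T)$, Lemma 1 yields

$$\mathbb E_p(\varphi-P_T\varphi)\le TF/(4\lambda)+\lambda/8.$$

Take $\lambda=\sqrt{2TF}$. If this exceeds $4$, the claim is trivial. Repeat with $1-\varphi$.

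**(b)** Conjugation by $\sqrt q$ turns $L$ into $\Delta-|\nabla V|^2/4+\Delta V/2$, where $\Delta$ is the Laplacian. The multiplication term is at most $sd/2$. By the Feynman–Kac formula, the density $k_t$ of $P_t$ relative to $q$ satisfies

$$\|k_{1/(2s)}(x,\cdot)\|_{L^2(q)}^2=k_{1/s}(x,x)\le\frac{(es/4\pi)^{d/2}}{q(x)}\le\frac{s^{d/2}}{q(x)}.$$

The Poincaré inequality therefore gives

$$|P_T\varphi(x)-\mathbb E_q\varphi|\le\tfrac12s^{d/4}q(x)^{-1/2}e^{-(T-1/(2s))/C_P(q)}.$$

The Cramér–Rao inequality gives $C_P(q)\ge1/s$. For $T=C_P(q)(H+d\log(s/\varepsilon))$, the right side is at most $\varepsilon$ wherever $q\ge e^{-H}$. Combine this with (a). ∎

## S.4 Proof of Theorem 3

We hide trees inside a Gaussian density and place $p$ around their roots. A finite tree leaks mass through its leaves, which gives the Poincaré inequality. A discriminator cannot explore far enough to tell the root from its neighbor.

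### Random trees

Let $m=\lceil\log_2(Q+1)\rceil$, $\Delta=\lfloor c_1d/m\rfloor$ and $\nu=2m^2/\Delta$, where $c_1$ is a small constant. Put $D_j=(3j+1)\Delta$ and $D=D_m$.

Start with the infinite 3-regular tree rooted at $o$. Independently for each edge and each $j\le m$, give the edge *mark $j$* with probability $\nu$. Such a mark turns into leaves all descendants at distance $(3j-1)\Delta$ from the lower endpoint of the edge. Delete everything below the leaves, and call the result $T^\infty$. Cutting $T^\infty$ at depth $D$ gives a finite tree $T$.

An *exploration step* chooses a discovered vertex and reveals its neighbors, together with their leaf status. Marks are not revealed.

**Lemma S5.** *An exploration of $T^\infty$ from $o$ with $2^m$ steps reaches depth $D$ with probability at most $e^{-m^2}$.*

*Proof.* Let $p_j$ be the largest probability of reaching depth $D_j$ in $2^j$ steps, when only marks up to $j$ are present and the root has at most three children. Then $p_0=0$.

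Consider the subtrees rooted at depth $\Delta$. Call one *penetrated* once a vertex at relative depth $D_{j-1}$ has been discovered in it. Marks $j$ affect only depths greater than $\Delta+D_{j-1}$. Lower marks above a subtree can only shorten it, and everything outside is independent of its own marks.

Hence each subtree entered is penetrated within its first $2^{j-1}$ steps with probability at most $p_{j-1}$. Except with probability $2^jp_{j-1}$, at most one subtree is ever penetrated.

Up to the first penetration, the transcript is independent of the marks $j$. With probability at least $1-e^{-\nu\Delta}$, one of the $\Delta$ edges above that subtree carries mark $j$. The subtree then ends by depth $3j\Delta<D_j$. Therefore $p_j\le2^jp_{j-1}+e^{-2m^2}$, and $p_m\le2^{m^2}e^{-2m^2}$. ∎

### The target

Write $d=2n$ and $r=10^{-4}$. By a volume bound, there are $N=2^n$ points $y_i\in\mathbb R^n$ with $|y_i|\le1/8$ and pairwise distances greater than $2r$. For each $i$, take an independent copy of $T$.

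Give each vertex $v$ an independent uniform direction $\xi_v\in\mathbb S^{n-1}$. Let $z_v=\xi_v$ for internal vertices and $z_v=\xi_v/4$ for leaves. In tree $i$, place $v$ at $(z_v,y_i)$.

Condition each tree on *good geometry*: $|\langle\xi_u,\xi_v\rangle|\le1/100$ for all its distinct vertices. For small $c_1$, this event has probability at least $1-e^{-cd}$ for each tree. There are at most $e^d$ edges in total.

Let $M=C_1d$, where $C_1$ is a large integer. Define probability densities on $\mathbb R^d$ by

$$\gamma(x)\propto e^{-M|x|^2},\qquad k(x)\propto(1-|x|^2/r^2)_+^M .$$

For an edge $e$, let $\mu_e$ be the convolution of $k$ with the uniform distribution on its segment. We call the support of $\mu_e$ a *tube*. Set

$$a_0=\gamma(0)e^{-0.09M},\qquad w=a_0e^{-d}/k(0),\qquad q\propto\gamma+w\sum_e\mu_e .$$

The oracle describes the logarithm of this last sum. Each query involves at most one tree, whose index is determined by the query point.

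Integration gives $(cM)^{d/2}\le k(0)\le(CM)^{d/2}$, and also $k(0)\ge\gamma(0)$. The tubes thus have total weighted density at most $a_0$ and total weighted mass at most $e^{-0.09M}$. They lie in the ball of radius $2$, on which $q\ge e^{-4M}$.

**Smoothness.** If $g$ is the convolution of $k$ with a measure of mass $a$, Hölder's inequality gives

$$\|\nabla^jg\|\le CM^jg^{1-j/M}(ak(0))^{j/M},\qquad j\le3.\tag{6}$$

On the ball of radius $2$, we have $\gamma\ge a_0e^{-4M}$. Hence (6) gives $\|\nabla^jV\|\le CM^j$ there. Outside the ball, $V$ is quadratic. This proves the required derivative and moment bounds on $q$.

**Poincaré inequality.** Let $\mathbb E_\gamma g=0$. Write $\bar g_v$ for the $k$-average of $g$ around vertex $v$, and $\mathcal E_e=\int|\nabla g|^2d\mu_e$. Both $k$ and $\gamma$ have Poincaré constant at most $1$, by strong log-concavity. Edges have length at most $2$. So, for $e=\{u,v\}$,

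$$(\bar g_u-\bar g_v)^2\le4\mathcal E_e,\qquad\int g^2d\mu_e\le2\bar g_v^2+9\mathcal E_e .$$

Sum the inequality $\bar g_u^2\le\frac32\bar g_v^2+3(\bar g_u-\bar g_v)^2$ over parents $u$ and children $v$. Every internal vertex has at least two children, so

$$\sum_{\rm internal}\bar g_v^2\le3\sum_{\rm leaves}\bar g_v^2+24\sum_e\mathcal E_e .$$

The balls of radius $r$ around leaves lie in $\{|x|\le0.3\}$, where $\gamma\ge a_0$. Thus

$$w\sum_{\rm leaves}\bar g_v^2\le\int g^2d\gamma\le\int|\nabla g|^2d\gamma.$$

Together, these bounds give $C_P(q)\le C$.

### The generated distribution

Fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/3]$ and satisfies $h(t)^2+h(1-t)^2=1$. For a root edge $e=\{o,u\}$, let $t_e(x)$ be the coordinate of the orthogonal projection of $x$ onto its line, equal to $0$ at $o$ and $1$ at $u$.

To sample from $p$, choose a tree and one of its three root edges uniformly. Then draw $X$ from the probability density $2h(t_e)^2\mu_e$.

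Good geometry gives $0.7\le|X|\le2$. For large $C_1$, we have $q\{|x|\ge1/2\}\le e^{-d}$. The test $\min\{1,(10|x|-5)_+\}$ proves (ii), and (i) is now complete.

Good geometry also shows that the support of $p$ meets only tubes of root edges, and that $h(t_e)=1$ where two of these overlap. Put $g=\sum_{e\ni o}\mu_e$ for the relevant tree. Where $p>0$,

$$\nabla\log(p/q)=\zeta+\omega,\qquad\zeta=\nabla\log h(t_e)^2,\qquad\omega=\frac{\gamma}{\gamma+wg}\nabla\log\frac g\gamma .$$

We have $\mathbb E_p|\zeta|^2\le C$, since $h^2|\zeta|^2=4|\nabla h(t_e)|^2$ is bounded.

On the support of $p$, we have $\gamma\le wk(0)e^{d-0.4M}$. Using (6) and $(\gamma/(\gamma+wg))^2\le(\gamma/wg)^{1/2}$, we obtain

$$g|\omega|^2\le CM^2k(0)e^{d/2-0.2M}.$$

The ball of radius $2$ has volume at most $(C/d)^{d/2}$. Thus $\mathbb E_p|\omega|^2\le e^{-d}$ for large $C_1$.

For a field with $|f|\le Q$, define

$$Y=-2\langle\zeta,f(X)\rangle-|f(X)|^2,\qquad Y'=Y\mathbf 1\{|\zeta|\le Q^2\}.$$

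Then $|Y'|\le B:=3Q^3$ and $\mathbb E_p|Y-Y'|\le C/Q$. If $f$ is $C^1$, integration by parts gives

$$\mathbb E_pJ_qf\le\mathbb E_pY'+C/Q.\tag{7}$$

### One tree

**Lemma S6.** *Let $X$ be drawn as above from one random tree. An algorithm that is independent of this tree, makes $Q$ queries and returns a vector of norm at most $Q$ has $\mathbb EY'\le\eta:=Cm^4/d$.*

*Proof.* Remove the conditioning on good geometry, at a cost of $e^{-cd}$ in probability. Let $e=\{o,u\}$ be the edge from which $X$ is drawn.

We simulate the oracle, starting with the unordered pair $\{o,u\}$ discovered. For a query with first block $x'\in\mathbb R^n$, expand the discovered vertex whose $z_v$ is nearest to $x'$. Answer using only edges with both endpoints discovered.

Suppose the geometry is good and an answer is wrong. Then $x'$ is within $r$ of $(1-t)z_v+tz_{v'}$, for some $t\in[0,1]$ and some edge whose endpoint $v'$ is still undiscovered.

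- If $t\ge1/100$, then $\xi_{v'}$ is within $400r$ of $\mathrm{span}(x',\xi_v)$.
- If $t<1/100$, then $|x'-z_v|\le0.03$. The vertex $v$ was undiscovered before the query, since otherwise all its neighbors would now be known. Its direction is within $0.12$ of $\mathrm{span}(x')$.

An undiscovered direction is uniform given the simulated transcript, the marks and all other directions. Each event above has probability at most $e^{-cd}$. For small $c_1$, a union bound over the queries and the $O(2^D)$ edges leaves a failure probability of at most $e^{-c'd}$.

Next, run the simulation on $T^\infty$ instead of $T$. By Lemma S5, this changes the transcript with probability at most $e^{-m^2}$. All these changes have total probability at most $Q^{-9}$, so they change $\mathbb EY'$ by at most $C/Q$. In the new experiment, $\mathbb E|\zeta|^2\le C\,\mathbb E|\xi_o-\xi_u|^{-2}\le C$. It therefore suffices to bound $\mathbb EY$ there.

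If $e$ is unmarked, moving the root from $o$ to $u$ changes no leaf of $T^\infty$. Conditionally on this event, the experiment can be generated in the following order.

1. Draw the tree around an unrooted edge $\{u_0,u_1\}$.
2. Draw $X\sim\mu_e$, and let $t$ be its coordinate from $u_0$.
3. Declare $u_0$ the root with probability $h(t)^2$, and $u_1$ the root otherwise.

The simulation does not use the last choice. Given the transcript, the mean of $\zeta$ is therefore $\nabla\big(h(t)^2+h(1-t)^2\big)=0$. Unmarked edges contribute at most $0$ to $\mathbb EY$.

The edge $e$ is marked with probability at most $m\nu\le Cm^4/d$, independently of $\zeta$. Since $Y\le|\zeta|^2$, marked edges contribute at most $Cm^4/d$. ∎

### All programs

Fix a program, and enforce its query and output bounds on every instance. Let $\bar Y=\mathbb E_pY'$, which is a function of the $N$ trees. Run the program on $l=Q^6$ independent samples from $p$, obtaining $Y'_1,\dots,Y'_l$. Then

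$$\mathbb E(B+\bar Y)^l=\mathbb E\prod_{j\le l}(B+Y_j').$$

After each run, reveal every tree that it touched, including its starting tree. At most $l(Q+1)$ trees are revealed in total. The next sample comes from an unrevealed tree with probability at least $1-l(Q+1)/N$. In that case Lemma S6 applies, because the other trees are independent of it.

Since $Bl(Q+1)/N\le\eta$ for large $d$, and all factors are nonnegative, we obtain $\mathbb E(B+\bar Y)^l\le(B+2\eta)^l$. Markov's inequality gives

$$\mathbb P(\bar Y\ge3\eta)\le e^{-l\eta/(2B)}\le2^{-Q-2}.$$

There are fewer than $2^{Q+1}$ programs. Some realization of the trees therefore has $\bar Y<3\eta$ for all of them. Together with (7) and $Q\ge d$, this proves (iii). ∎
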